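# Uncorrelated Kernels Are the Worst Case: Sharp Local Rademacher Bounds for $\ell_p$-Norm Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kloft and Blanchard bounded the local Rademacher complexity of $\ell_p$-norm multiple kernel learning, $1\le p\le2$, for uncorrelated kernels. They asked whether this assumption is necessary or merely describes the worst case. We show that, in the large-sample limit, the complexity of arbitrarily correlated kernels is bounded with leading constant one by that of uncorrelated kernels with the same spectra. For a sample of size $n$ we prove a bound that needs no assumption on the correlations once the squared radius exceeds an explicit multiple of $1/n$. It is smaller than the earlier bound even for uncorrelated kernels, and its main term is sharp up to an absolute constant for all spectra, all $p$ and any number of kernels. At radii only polylogarithmically smaller, both bounds can fail for correlated kernels.

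**Keywords:** multiple kernel learning, local Rademacher complexity, correlated kernels, Gaussian comparison

## 1 Introduction

Multiple kernel learning (MKL) fits a predictor together with a weighted sum of $M$ base kernels (Lanckriet et al., 2004; Kloft et al., 2011). In applications the base kernels are usually computed from the same input, for example as Gaussian kernels of several bandwidths. Their features are then strongly correlated. Global complexity bounds (Cortes et al., 2010) are insensitive to this, but they give only the rate $n^{-1/2}$.

Faster rates come from localization. Let $x=(x^{(1)},\dots,x^{(M)})\sim P$ collect the feature vectors of the base kernels. The hypothesis class of $\ell_p$-norm MKL and its local Rademacher complexity are
$$H_p=\{f_w=\langle w,\cdot\rangle:\ \|w\|_{2,p}\le D\},\qquad R_r(H_p)=\mathbb E\sup_{f_w\in H_p,\ Pf_w^2\le r}\Big\langle w,\frac1n\sum_{i=1}^n\sigma_ix_i\Big\rangle .$$
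Here the $x_i$ are i.i.d. copies of $x$, the $\sigma_i$ are independent random signs, and $\|w\|_{2,p}$ is the $\ell_p$-norm of $(\|w^{(m)}\|)_{m=1}^M$. Kloft and Blanchard (2011) studied this quantity under the following condition.

**Assumption (U).** For $m\ne m'$ and all $v,v'$, the variables $\langle v,x^{(m)}\rangle$ and $\langle v',x^{(m')}\rangle$ are uncorrelated.

Let $\lambda^{(m)}_j$ be the eigenvalues of the $m$th kernel. Their main theorem states that if (U) holds and $\|x^{(m)}\|^2\le B$ for all $m$, then for $1\le p\le t\le2$
$$R_r(H_p)\le\sqrt{\frac{16}{n}\Big\|\Big(\sum_{j}\min\big(rM^{1-2/t^*},\,ceD^2t^{*2}\lambda_j^{(m)}\big)\Big)_{m=1}^M\Big\|_{t^*/2}}+\frac{\sqrt{Be}\,DM^{1/t^*}t^*}{n}.\tag{1}$$
Their lower bound concerns i.i.d. kernels and does not contain the factor $t^*$, which is of order $\log M$ when $p=1$. They left open whether (U) is needed or whether uncorrelated kernels are the worst case.

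Suzuki (2011) and Kloft and Blanchard (2012) weakened (U) to an incoherence condition of the form $P(\sum_mf_m)^2\ge c_0\sum_mPf_m^2$. The resulting bounds deteriorate as $c_0\to0$, and $c_0=0$ as soon as two kernel spaces share a nonzero function. Sharp estimates are known for a single kernel (Mendelson, 2003) and for orthonormal scalar features (Gordon et al., 2007). Bellec (2017) allowed arbitrary correlations for $p=1$ and scalar features with a common norm bound, and obtained the orthonormal rate up to a constant. We treat arbitrary kernels with arbitrary correlations.

**Summary of the contributions.**

- Removing the correlations between the kernels cannot decrease the offset Gaussian complexity. It decreases $\lim_n\sqrt nR_r(H_p)$ by at most $3\sqrt r$ (Theorem 3).
- A bound stronger than (1) holds without (U) for all $r\ge r_n$, where $r_n$ is an explicit multiple of $1/n$ (Theorem 4). The factor $t^{*2}$ on the whole spectrum is replaced by an additive term that involves only the top eigenvalue.
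- The new bound is attained for every family of spectra (Theorem 6 and Corollary 7). It gives fast excess risk rates without incoherence (Theorem 8).
- For every $p<2$, the restriction $r\ge r_n$ is necessary up to a power of $\log M$ (Proposition 9).

**Notation.** Throughout, $1\le p\le2$, $p^*$ is the conjugate exponent, and $c,C$ are positive absolute constants that may change between occurrences. The block $x^{(m)}$ lies in a separable Hilbert space $\mathcal H_m$, and $\mathbb E\|x\|^2<\infty$. We put
$$J=\mathbb E\,x\otimes x,\qquad J_m=\mathbb E\,x^{(m)}\otimes x^{(m)},\qquad J^\circ=J_1\oplus\dots\oplus J_M .$$
The eigenvalues of $J_m$ are $\lambda_1^{(m)}\ge\lambda_2^{(m)}\ge\cdots$, padded with zeros, with eigenvectors $u_j^{(m)}$. Multiplying the blocks of $x$ by independent random signs produces features that satisfy (U), have the same spectra, and have second moment operator $J^\circ$. Finally, let
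$$\kappa=\min\{p^*,\,2+\log M\},\qquad\rho^2=D^2\max_m\lambda_1^{(m)}.$$
Then $\kappa\ge2$, and for $a\in\mathbb R^M$ and $f_w\in H_p$,
$$\|a\|_{p^*}\le\|a\|_\kappa\le e\|a\|_{p^*},\qquad\langle w,J^\circ w\rangle\le\rho^2 .\tag{2}$$

## 2 Local Gaussian Complexities in Multiple Kernel Learning

For $\xi\sim N(0,J)$ and $r>0$ define
$$G_r(J)=\mathbb E\sup\{\langle w,\xi\rangle:\ \|w\|_{2,p}\le D,\ \langle w,Jw\rangle\le r\}.$$
The supremum is a continuous seminorm of $\xi$. The central limit theorem in Hilbert space and the boundedness of second moments therefore give
$$\lim_{n\to\infty}\sqrt n\,R_r(H_p)=G_r(J).\tag{3}$$
We also use a penalized version, in the spirit of the offset complexity of Liang et al. (2015). For $\eta>0$ and $\mu\ge0$, let
$$O_{\eta,\mu}(J)=\mathbb E\sup_w\Big\{\langle w,\xi\rangle-\frac\eta2\langle w,Jw\rangle-\mu\|w\|_{2,p}^p\Big\}.$$

The comparison of $J$ with $J^\circ$ rests on two lemmas, proved in Appendix A. In both, $g$ is a standard Gaussian vector. The first concerns the Moreau envelope $Q\Phi(y)=\min_z\{\frac12\|y-z\|^2+\Phi(z)\}$.

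**Lemma 1 (Subadditivity).** *Let $\Phi_1,\dots,\Phi_M:\mathbb R^N\to[0,\infty]$ be even, convex and lower semicontinuous, with $\Phi_m(0)=0$. Then*
$$\mathbb E\,Q\Big(\sum_m\Phi_m\Big)(g)\le\sum_m\mathbb E\,Q\Phi_m(g).$$

For closed symmetric convex sets this reads $\mathbb E\operatorname{dist}^2(g,\bigcap_mK_m)\le\sum_m\mathbb E\operatorname{dist}^2(g,K_m)$. It is a quadratic-cost counterpart of the Gaussian correlation inequality $\mathbb P(g\in\bigcap_mK_m)\ge\prod_m\mathbb P(g\in K_m)$ of Royen (2014). An entropic form of Royen's inequality appears in arXiv:2612.29273.

The second lemma lets us pass from penalties to constraints. Related comparisons are due to Chatterjee (2014) and Pathak and Zhivotovskiy (2026).

**Lemma 2 (A deterministic threshold).** *Let the $\mathcal H_m$ be finite-dimensional and $A^\circ=(J^\circ)^{1/2}$. Let $d_a$ be the distance from $g$ to $K_a=\{z:\|A^\circ z\|_{2,p^*}\le a\}$. For every $r>0$ there is a nonrandom $a\ge0$ with*
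$$\sqrt{r\,\mathbb Ed_a^2}+Da\le G_r(J^\circ)+3\sqrt r .$$

**Theorem 3 (Uncorrelated kernels are the worst case).** *For every distribution $P$:*

*(a) $O_{\eta,\mu}(J)\le O_{\eta,\mu}(J^\circ)$ for all $\eta>0$ and $\mu\ge0$.*

*(b) $G_r(J)\le G_r(J^\circ)+3\sqrt r\,\mathbf 1\{r<\rho^2\}$ for all $r>0$.*

**Proof.** Choose in each $\mathcal H_m$ an orthonormal basis that starts with $u_1^{(m)}$, and let $\pi_k$ keep the first $k$ coordinates of each block. If $w$ is feasible for $G_r$, then so is $(1-\varepsilon)\pi_kw$ for large $k$. By monotone convergence, $G_r$ and $O_{\eta,\mu}$ are the limits of their restrictions to the range of $\pi_k$. We may thus assume finite dimension.

(a) Write $J=A^\top A$ with $Aw=\sum_mA_mw^{(m)}$, so that $A_m^\top A_m=J_m$ and $\xi=A^\top g$. Put
$$\Phi_m(z)=\eta\sup_v\{\langle z,A_mv\rangle-\mu\|v\|^p\}.$$
By Fenchel duality, the supremum in the definition of $O_{\eta,\mu}(J)$ equals $\eta^{-1}Q(\sum_m\Phi_m)(g)$. For $J^\circ$ the supremum splits over the blocks, and the same duality gives $O_{\eta,\mu}(J^\circ)=\eta^{-1}\sum_m\mathbb EQ\Phi_m(g)$. Now apply Lemma 1.

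(b) Take $a$ from Lemma 2 and $\mu=a/(pD^{p-1})$, so that $as-\mu s^p\le aD-\mu D^p$ for all $s\ge0$. Splitting $g$ into its nearest point in $K_a$ and a remainder shows that $\langle w,A^\circ g\rangle\le d_a\|A^\circ w\|+a\|w\|_{2,p}$. Hence $O_{\eta,\mu}(J^\circ)\le\mathbb Ed_a^2/(2\eta)+aD-\mu D^p$. By (a),
$$G_r(J)\le O_{\eta,\mu}(J)+\frac{\eta r}2+\mu D^p\le\frac{\mathbb Ed_a^2}{2\eta}+\frac{\eta r}2+aD .$$
Optimizing over $\eta$ and using Lemma 2 gives $G_r(J)\le G_r(J^\circ)+3\sqrt r$.

Now let $r\ge\rho^2$ and $\xi^\circ\sim N(0,J^\circ)$. By (2), $G_r(J^\circ)=D\,\mathbb E\|\xi^\circ\|_{2,p^*}$, while $G_r(J)\le D\,\mathbb E\|\xi\|_{2,p^*}$. Royen's inequality gives
$$\mathbb P(\|\xi^{(m)}\|\le a_m\ \forall m)\ge\prod_m\mathbb P(\|\xi^{(m)}\|\le a_m),$$
which settles the case $p^*=\infty$. For $q=p^*<\infty$, integrating over the $a_m$ yields $\mathbb Ee^{-t\|\xi\|_{2,q}^q}\ge\mathbb Ee^{-t\|\xi^\circ\|_{2,q}^q}$ for $t>0$. The identity $y^{1/q}=c_q\int_0^\infty(1-e^{-ty})t^{-1-1/q}\,dt$, with $c_q>0$, finishes the proof. ∎

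**Remark.** The term $3\sqrt r$ is of the order of the complexity of a single direction. Indeed, testing with a top eigenvector gives
$$G_r(J^\circ)\ge\sqrt{2r/\pi}\qquad(r\le\rho^2).\tag{4}$$
Thus $G_r(J)\le5G_r(J^\circ)$ always, and the factor tends to one as the effective dimension $G_r(J^\circ)^2/r$ grows. Since $G_r/\sqrt r$ is nonincreasing, the positive fixed points $r^*$ of $G_r(J)/\sqrt n$ and $r^\circ$ of $G_r(J^\circ)/\sqrt n$ satisfy $\sqrt{r^*}\le\sqrt{r^\circ}+3/\sqrt n$. Taking for $P$ an empirical measure, the theorem also compares empirical Gaussian complexities on every finite sample.

## 3 The Local Rademacher Complexity of Correlated Kernels

Our bound truncates the spectrum of the $m$th kernel at a level $h_m\ge0$, which may be smaller than one. For $h\in[0,\infty)^M$ let $|h|=\sum_mh_m$ and
$$T_m(h_m)=\sum_{j>h_m}\lambda_j^{(m)}+\lambda_1^{(m)}\min\Big\{\kappa,\ \log_+\frac1{h_m}\Big\},\qquad T(h)=\big\|(T_m(h_m))_{m=1}^M\big\|_{p^*/2},$$
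where $\log_+=\max(\log,0)$ and $\log_+(1/0)=\infty$. Define
$$\omega(r)=\inf_{h\in[0,\infty)^M}\Big\{\sqrt{\min(r,\rho^2)\,|h|}+D\sqrt{T(h)}\Big\}.$$
If $|h|<1$, then $T_m(h_m)\ge\lambda_1^{(m)}$ for all $m$. Distinguishing this case from $|h|\ge1$ gives
$$\omega(r)\ge\sqrt{\min(r,\rho^2)}.\tag{5}$$

**Theorem 4 (Local Rademacher complexity, arbitrary correlations).** *Assume that $\|x^{(m)}\|^2\le B$ almost surely for all $m$. Put $b=D\sqrt B\,M^{1/p^*}$ and $r_n=\kappa^2b^2/n$. Then for all $r\ge r_n$,*
$$R_r(H_p)\le C\Big(\frac{\omega(r)}{\sqrt n}+\frac{\kappa b}n\Big).\tag{6}$$
*Under (U), inequality (6) holds for all $r>0$. Without (U), for all $r>0$ and all $h\in[0,\infty)^M$,*
$$R_r(H_p)\le\sqrt{\frac{2r|h|}n}+CD\sqrt{\frac{T(h)}n}+\frac{C\kappa b\sqrt{1+|h|}}n .\tag{7}$$

**Remark 1.** The theorem contains (1) up to an absolute constant. Since $H_p\subset H_t$, it suffices to check this for $t=p$. Let $h_m$ be the number of $j$ with $D^2p^{*2}\lambda_j^{(m)}>rM^{1-2/p^*}$. Then $T_m(h_m)\le p^{*2}\sum_{j>h_m}\lambda_j^{(m)}$ and $|h|\le M^{1-2/p^*}\|h\|_{p^*/2}$. So both terms of $\omega(r)/\sqrt n$ are at most a constant times the first term of (1).

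**Remark 2.** Suppose that all kernels have the spectrum $(\lambda_j)$, and put $\vartheta=rM^{1-2/p^*}/D^2$. Take $h_m=\#\{j:\lambda_j\ge\vartheta\}$ if $\vartheta\le\lambda_1$, and $h_m=\lambda_1/\vartheta$ otherwise. This gives
$$\omega(r)\le2DM^{1/p^*}\Big(\sum_j\min(\vartheta,\lambda_j)+\lambda_1\min\Big\{\kappa,\log_+\frac\vartheta{\lambda_1}\Big\}\Big)^{1/2}.$$
With the best $t$, bound (1) has $\sum_j\min(\vartheta,\kappa^2\lambda_j)$ inside the parentheses. For $p=1$, $\lambda_j=j^{-\alpha}$ and $\vartheta\le1$, the gain is a factor of order $(\log M)^{1/\alpha}$.

The proof uses a martingale estimate of a standard type, which is derived in Appendix A.

**Lemma 5.** *Let $Z_i=\Delta_1+\dots+\Delta_i$, $i\le n$, be a martingale in a Hilbert space. Suppose that $\|\Delta_i\|\le\delta$ and that, conditionally on the past, $\mathbb E_{i-1}\|\Delta_i\|^2\le\tau/n$ and $\mathbb E_{i-1}\langle v,\Delta_i\rangle^2\le\gamma\|v\|^2/n$ for all $v$. Let $S=\sum_i\|\Delta_i\|^2$. Then for $s\ge1$,*
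$$\mathbb P\Big(\max_i\|Z_i\|>\sqrt{2\tau}+3\sqrt{\gamma s}+3\delta s\Big)\le2e^{-s}.$$
*Moreover, $(\mathbb ES^{\kappa/2})^{1/\kappa}\le C(\sqrt\tau+\delta\sqrt\kappa)$ and $(\mathbb E\|Z_n\|^\kappa)^{1/\kappa}\le C(\sqrt\tau+\sqrt{\gamma\kappa}+\delta\kappa)$.*

**Proof of Theorem 4.** We split the Rademacher sum into a part controlled by $Pf_w^2$ and a part controlled by $\|w\|_{2,p}$. Projecting in $L^2(P)$ on a fixed subspace is a classical way to do this (see Bousquet et al., 2002). Here the subspace changes as the sample is revealed. When the residual of a kernel becomes large, we add one function to the subspace, chosen so that the residual can afterwards move only orthogonally to itself. Freezing a constraint when it becomes tight, and taking steps orthogonal to the current position, are devices from algorithmic discrepancy theory (Lovett and Meka, 2012; Bansal et al., 2016).

**Step 1: Residuals of a projection.** Fix $h$. Let $y^{(m)}$ be the component of $x^{(m)}$ orthogonal to the $u_j^{(m)}$ with $j\le h_m$. Its second moment operator has trace $\tau_m=\sum_{j>h_m}\lambda_j^{(m)}$ and norm $\gamma_m=\lambda^{(m)}_{\lfloor h_m\rfloor+1}\le\tau_m$. Let $E_m\subset L^2(P)$ be the span of the functions $\langle u_j^{(m)},x^{(m)}\rangle$, $j\le h_m$.

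Let $V\subset L^2(P)$ be a finite-dimensional space of continuous linear functions, with orthonormal basis $(e_k)$ and orthogonal projection $\Pi_V$. An identity in $L^2(P)$ between such functions holds everywhere on the support of $P$. Define
$$K_V(x,x')=\sum_ke_k(x)e_k(x'),\qquad\zeta_V^{(m)}(x)=y^{(m)}(x)-\sum_ke_k(x)\,P(e_ky^{(m)}).$$
Then $\mathbb EK_V(x,x)=\dim V$ and
$$\langle v,\zeta_V^{(m)}\rangle=(I-\Pi_V)\langle v,y^{(m)}\rangle\qquad(v\in\mathcal H_m).\tag{8}$$
Projections are contractions, and $|\Pi_Vf(x)|^2\le K_V(x,x)Pf^2$. Therefore
$$P\|\zeta_V^{(m)}\|^2\le\tau_m,\qquad P\langle v,\zeta_V^{(m)}\rangle^2\le\gamma_m\|v\|^2,\qquad\|\zeta_V^{(m)}(x)\|\le\sqrt B+\sqrt{\gamma_mK_V(x,x)}.\tag{9}$$

**Step 2: An adaptive decomposition.** We construct $Z_0=0,Z_1,\dots,Z_n$ in $\mathcal H_1\times\dots\times\mathcal H_M$. Put $\delta_m=\sqrt{B/n}+\sqrt{\gamma_m/\kappa}$. At each step some kernels are *locked*, according to the following rule.

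- If $h_m\ge1$, kernel $m$ is always locked.
- If $h_m\le e^{-\kappa}$, it is never locked.
- Otherwise it is locked at step $i$ if $\max_{k<i}\|Z_k^{(m)}\|>a_m$. Here $a_m=\sqrt{2\tau_m}+3\sqrt{\gamma_ms_m}+3\delta_ms_m$ and $s_m=1+\log(1/h_m)$.

Let $V_i$ be spanned by $E_1,\dots,E_M$ and by the functions $\langle Z_{i-1}^{(m)},y^{(m)}\rangle$ for those $m$ that are locked at step $i$. It depends only on $(x_k,\sigma_k)_{k<i}$. Set $I_i=\mathbf 1\{K_{V_i}(x_i,x_i)\le n/\kappa\}$ and
$$Z_i^{(m)}=Z_{i-1}^{(m)}+\frac{\sigma_iI_i}{\sqrt n}\zeta_{V_i}^{(m)}(x_i),\qquad Y=\sum_{i=1}^n\frac{\sigma_iI_i}{\sqrt n}K_{V_i}(x_i,\cdot),\qquad Z'=\sum_{i=1}^n\frac{\sigma_i(1-I_i)}{\sqrt n}x_i .$$
Since $V_i$ contains every $E_m$, (8) gives $f_w=\Pi_{V_i}f_w+\sum_m\langle w^{(m)},\zeta_{V_i}^{(m)}\rangle$. Consequently, for all $w$,
$$\frac1{\sqrt n}\sum_i\sigma_if_w(x_i)=\langle f_w,Y\rangle_{L^2(P)}+\langle w,Z_n+Z'\rangle.\tag{10}$$

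**Step 3: Bounding the residual of one kernel.** By (9), the martingale $(Z_i^{(m)})_i$ satisfies the hypotheses of Lemma 5 with parameters $\tau_m,\gamma_m,\delta_m$. A kernel of the third kind is therefore ever locked with probability at most $2e^{-s_m}\le h_m$. In all three cases, kernel $m$ is locked with probability at most $h_m$. We claim that
$$\big(\mathbb E\|Z_n^{(m)}\|^\kappa\big)^{1/\kappa}\le C\Big(\sqrt{T_m(h_m)}+\kappa\sqrt{B/n}\Big).\tag{11}$$
Let $S_m$ be the sum of the squared norms of the increments of $Z^{(m)}$. We have $\delta_m\sqrt\kappa\le\sqrt{\kappa B/n}+\sqrt{\tau_m}$, so Lemma 5 bounds $(\mathbb ES_m^{\kappa/2})^{1/\kappa}$ by the right side of (11). While $m$ is locked, (8) shows that the increment is orthogonal to $Z_{i-1}^{(m)}$. The three cases are now as follows.

- If $h_m\ge1$, then $\|Z_n^{(m)}\|^2=S_m$.
- If $h_m\le e^{-\kappa}$, then $T_m(h_m)=\tau_m+\kappa\gamma_m$ and $\delta_m\kappa=\kappa\sqrt{B/n}+\sqrt{\kappa\gamma_m}$. The last bound of Lemma 5 applies.
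- Otherwise $\|Z_n^{(m)}\|^2\le(a_m+\delta_m)^2+S_m$. Here $s_m\le2\kappa$ and $\gamma_ms_m\le T_m(h_m)$, so $\delta_ms_m\le2\kappa\sqrt{B/n}+\sqrt{2T_m(h_m)}$. Hence $a_m+\delta_m$ is also bounded by the right side of (11).

This proves (11). Jensen's inequality and (2) then give
$$D\,\mathbb E\|Z_n\|_{2,p^*}\le D\Big(\sum_m\mathbb E\|Z_n^{(m)}\|^\kappa\Big)^{1/\kappa}\le C\Big(D\sqrt{T(h)}+\frac{\kappa b}{\sqrt n}\Big).\tag{12}$$

**Step 4: Bounding the projected part and the discarded points.** By Step 3, $\mathbb E\dim V_i\le2|h|$. The summands of $Y$ are martingale differences in $L^2(P)$, so
$$\mathbb E\|Y\|_{L^2(P)}^2\le\frac1n\sum_i\mathbb EK_{V_i}(x_i,x_i)\le2|h| .$$
Markov's inequality gives $\mathbb P(I_i=0)\le2\kappa|h|/n$.

In $L^\kappa$ one has $\frac12(\|u+v\|^2+\|u-v\|^2)\le\|u\|^2+(\kappa-1)\|v\|^2$ (Ball et al., 1994). The same holds for $\|\cdot\|_{2,\kappa}$, because Hilbert spaces embed isometrically in $L^\kappa$. The sign $\sigma_i$ is independent of $(x_i,I_i)$ and the past, so we may apply this inequality to the summands of $Z'$ one at a time:
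$$\mathbb E\|Z'\|_{2,\kappa}^2\le\frac{\kappa BM^{2/\kappa}}n\sum_i\mathbb P(I_i=0)\le\frac{2\kappa^2BM^{2/\kappa}|h|}n .$$
We insert these two bounds and (12) into (10). The inequalities of Cauchy–Schwarz and Hölder, together with (2), give (7).

**Step 5: Localizing each kernel separately.** Define $R_r^\circ$ like $R_r(H_p)$, with the same sample but with the constraint $\langle w,J^\circ w\rangle\le r$ in place of $Pf_w^2\le r$. We show that, for every $P$,
$$R_r^\circ\le\sqrt{\frac{2r|h|}n}+CD\sqrt{\frac{T(h)}n}+\frac{C\kappa b}n .\tag{13}$$

Run Step 2 separately for each $m$, with $y^{(m)}$ in place of $x$ and with the same locking rule. Now $V_i$ is the span of $\langle Z_{i-1}^{(m)},y^{(m)}\rangle$ if $m$ is locked, and $\{0\}$ otherwise. This produces $Y^{(m)}$, $Z_n^{(m)}$ and $Z'^{(m)}$. Step 3 is unchanged, so (11) holds and $\mathbb E\|Y^{(m)}\|_{L^2(P)}^2\le h_m$.

Since $\dim V_i\le1$, a point is discarded with conditional probability at most $\kappa/n$. Lemma 5 applies to the partial sums of $Z'^{(m)}$ with $\tau=\gamma=\kappa B/n$ and $\delta=\sqrt{B/n}$. It shows that $Z'^{(m)}$ also satisfies (11).

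Put $Y_0^{(m)}=n^{-1/2}\sum_i\sigma_iK_{E_m}(x_i,\cdot)$, so that $\mathbb E\|Y_0^{(m)}\|^2_{L^2(P)}\le h_m$. The space $E_m$ is orthogonal to all functions $\langle v,y^{(m)}\rangle$, and $Y^{(m)}$ is such a function. Hence, for $f_m=\langle w^{(m)},x^{(m)}\rangle$,
$$\frac1{\sqrt n}\sum_i\sigma_if_m(x_i)=\langle f_m,Y_0^{(m)}+Y^{(m)}\rangle_{L^2(P)}+\langle w^{(m)},Z_n^{(m)}+Z'^{(m)}\rangle .$$
Sum over $m$. For the first terms use Cauchy–Schwarz and $\sum_mPf_m^2=\langle w,J^\circ w\rangle$, and treat the second terms as in (12). This yields (13).

**Step 6: Deriving the bound in terms of $\omega$.** If $r\ge\rho^2$, then $R_r(H_p)\le R^\circ_{\rho^2}$ by (2), and (6) follows from (13). If $r_n\le r<\rho^2$, then $\kappa b\sqrt{|h|}/n\le\sqrt{r|h|/n}$, and (6) follows from (7).

Finally, let $r<\rho^2$ and assume (U). The centered features $\tilde x=x-\mathbb Ex$ have a block diagonal second moment operator $\tilde J\preceq J$. Their blocks have squared norm at most $4B$ and eigenvalues at most $\lambda_j^{(m)}$. Since $|\langle w,\mathbb Ex\rangle|^2\le Pf_w^2$, we obtain $R_r(H_p)\le\tilde R_r^\circ+\sqrt{r/n}$, where $\tilde R^\circ_r$ refers to $\tilde x$. Now (13) and (5) give (6). ∎

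## 4 Lower Bound

We show that $\omega$ is the correct functional. The kernels need not have equal spectra.

**Theorem 6 (Lower bound).**

*(a) For all spectra and all $r>0$, we have $c\,\omega(r)\le G_r(J^\circ)\le C\omega(r)$.*

*(b) Let spectra with $\sum_j\lambda_j^{(m)}\le B$ be given. There are independent centered features with these spectra and with $\|x^{(m)}\|^2\le B$ such that, for all $n$ and $r$,*
$$R_r(H_p)\ge\frac{c\,\omega(r)}{\sqrt n}-\frac{C\kappa b}n .$$

**Proof.** Let $x^{(m)}=\sum_j(\lambda_j^{(m)})^{1/2}\varepsilon_{mj}u_j^{(m)}$, with independent signs $\varepsilon_{mj}$. These features are bounded and have $J=J^\circ$. The upper bound in (a) follows from Theorem 4 and (3).

For the lower bound in (a) we may assume $r\le\rho^2$, since $\omega$ is constant beyond $\rho^2$. We may also assume finite dimension. Indeed, deleting the eigenvalues with $j>k$ does not increase $G_r(J^\circ)$, and it changes $\omega(r)$ by an amount that vanishes as $k\to\infty$.

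Take $a$ from Lemma 2, let $z$ be the point of $K_a$ nearest to $g$, and put
$$h_m=4\,\mathbb E\|g^{(m)}-z^{(m)}\|^2,\qquad\alpha_m=\big(\mathbb E\|J_m^{1/2}z^{(m)}\|^\kappa\big)^{1/\kappa}.$$
Then $|h|=4\mathbb Ed_a^2$, and $\|\alpha\|_{p^*}\le\|\alpha\|_\kappa\le ea$ by (2). We claim that $T_m(h_m)\le C\alpha_m^2$. To see this, work in the eigenbasis of $J_m$ and drop the superscript $(m)$.

At most $\lfloor h_m\rfloor$ coordinates have $\mathbb E(g_j-z_j)^2>1/4$, and all the others have $\mathbb Ez_j^2\ge1/4$. Therefore
$$\alpha_m^2\ge\sum_j\lambda_j\mathbb Ez_j^2\ge\frac14\sum_{j>h_m}\lambda_j .$$
Let $s=\min\{\kappa,\log_+(1/h_m)\}$. If $0<s<4$, then $h_m<1$, and the last display gives $s\lambda_1\le16\alpha_m^2$. If $s\ge4$, then $\mathbb P(|g_1|\ge\sqrt s)\ge e^{-s}$, whereas
$$\mathbb P(|g_1-z_1|\ge\sqrt s/2)\le h_m/s\le e^{-s}/4 .$$
Thus $\mathbb P(|z_1|\ge\sqrt s/2)\ge\frac34e^{-\kappa}$, and so $\alpha_m\ge\frac3{8e}\sqrt{s\lambda_1}$. This proves the claim. By Lemma 2 and (4),
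$$\omega(r)\le2\sqrt{r\,\mathbb Ed_a^2}+CDa\le C\,G_r(J^\circ).$$

For (b), let $\beta=(\beta_{mj})$ be an array of i.i.d. symmetric variables and write
$$\mathcal N(\beta)=\mathbb E\sup_w\sum_{m,j}(\lambda_j^{(m)})^{1/2}\beta_{mj}\langle w^{(m)},u_j^{(m)}\rangle,$$
where $w$ ranges over the set that defines $G_r(J^\circ)$. Then $G_r(J^\circ)=\mathcal N(g)$. For the features above, $\sqrt nR_r(H_p)=\mathcal N(\bar\varepsilon)$, where $\bar\varepsilon$ is $n^{-1/2}$ times a sum of $n$ independent signs.

There is an absolute constant $K\ge1$ with $\mathbb P(K\bar\varepsilon>t)\ge K^{-1}e^{-t^2/2}$ for $0<t\le\sqrt n$ (Montgomery-Smith, 1990). So $g'=g\mathbf 1\{|g|\le\sqrt n\}$ satisfies $\mathbb P(|g'|>t)\le K\,\mathbb P(K|\bar\varepsilon|>t)$ for all $t>0$. For independent symmetric coefficients, domination of the tails with a factor $K$ implies domination of expected norms with a factor $K$ (Ledoux and Talagrand, 1991, Lemma 4.6). Hence $\mathcal N(g')\le K^2\mathcal N(\bar\varepsilon)$.

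Finally, $|g-g'|\le g^2/\sqrt n$, and this variable has $L^\kappa$-norm at most $2\kappa/\sqrt n$. The inequalities of Hölder and Minkowski give
$$\mathcal N(g-g')\le DM^{1/\kappa}\sqrt B\cdot\frac{2\kappa}{\sqrt n}\le\frac{2e\kappa b}{\sqrt n}.$$
Since $\mathcal N(g)\le\mathcal N(g')+\mathcal N(g-g')$, part (b) follows from (a). ∎

We have $\kappa b/n=\sqrt{r_n/n}$. By (5), the remainder terms in Theorems 4 and 6 are therefore absorbed once $\min(r,\rho^2)/r_n$ is large enough.

**Corollary 7 (The worst case over all correlations).** *Fix spectra with $\sum_j\lambda^{(m)}_j\le B$. There is an absolute constant $C_0$ such that, whenever $\min(r,\rho^2)\ge C_0r_n$,*
$$\frac{c\,\omega(r)}{\sqrt n}\le\sup_PR_r(H_p)\le\frac{C\omega(r)}{\sqrt n}.$$
*The supremum is over all distributions with these spectra and with $\|x^{(m)}\|^2\le B$. Independent kernels achieve the lower bound.*

## 5 Excess Risk Bounds

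Let each $x_i$ carry a label, the pairs being i.i.d., and let the loss $l$ be $L$-Lipschitz in the prediction. Let $f^*$ minimize the risk $Pl_f$ over $H_p$, and let $\hat f$ minimize the empirical risk $P_nl_f$ over $H_p$.

We use Theorem 3.3 of Bartlett et al. (2005) in the following form. Let $\mathcal G$ be a class of functions with values in $[-U,U]$ such that $Pg^2\le\Gamma Pg$ for all $g\in\mathcal G$. Let $\psi$ be a sub-root function with fixed point $r^*$ such that
$$\psi(r)\ge\Gamma\,\mathbb E\sup_{g\in\mathcal G,\ \Gamma Pg\le r}\frac1n\sum_i\sigma_ig(x_i,y_i).$$
Then, with probability at least $1-e^{-s}$, all $g\in\mathcal G$ satisfy $Pg\le2P_ng+Cr^*/\Gamma+C(U+\Gamma)s/n$.

**Theorem 8.** *Assume that $\|x^{(m)}\|^2\le B$ for all $m$, and that $P(f-f^*)^2\le F\,P(l_f-l_{f^*})$ for all $f\in H_p$. Then for every $s>0$, with probability at least $1-e^{-s}$,*
$$P(l_{\hat f}-l_{f^*})\le C\inf_h\Big\{\frac{FL^2|h|}n+LD\sqrt{\frac{T(h)}n}+\frac{L\kappa b\sqrt{1+|h|}}n\Big\}+\frac{C(Lb+FL^2)s}n .$$

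**Proof.** Functions in $H_p$ are bounded by $b$. Take $\mathcal G=\{l_f-l_{f^*}:f\in H_p\}$, $U=2Lb$ and $\Gamma=FL^2$. If $\Gamma Pg\le r$, then $P(f-f^*)^2\le r/L^2$. Also $(f-f^*)/2\in H_p$. By the contraction principle, the expected supremum above is at most $2LR_{r/(4L^2)}(H_p)$.

Fix $h$, and let $\mathcal E$ be the sum of the last two terms in (7). We may take $\psi(r)=\Gamma(\sqrt{2r|h|/n}+2L\mathcal E)$, whose fixed point is at most $2\Gamma^2|h|/n+4\Gamma L\mathcal E$. Since $P_n(l_{\hat f}-l_{f^*})\le0$, the result follows on choosing $h$ to attain the infimum within a factor of two. ∎

Suppose now that $\lambda_j^{(m)}\le c_1j^{-\alpha}$ with $\alpha>1$, and regard $F,L,B,c_1,\alpha,s$ as constants. The third term in the infimum is at most $L(1+|h|+\kappa^2b^2)/n$. If $nD^2\ge M^{2/p}$, the choice $h_m=\lceil(nD^2M^{-2/p})^{1/(1+\alpha)}\rceil$ gives
$$P(l_{\hat f}-l_{f^*})=O\Big(D^{\frac2{1+\alpha}}M^{1-\frac2{p(1+\alpha)}}n^{-\frac\alpha{1+\alpha}}+r_n\Big).\tag{14}$$
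Otherwise, the choice $h_m=D\sqrt n\,M^{-1/p}<1$ gives
$$P(l_{\hat f}-l_{f^*})=O\bigg(\frac{DM^{1/p^*}}{\sqrt n}\sqrt{\min\Big\{\kappa,\ \log\frac{eM^{1/p}}{D\sqrt n}\Big\}}+r_n\bigg).\tag{15}$$

## 6 Discussion

We first compare these rates with earlier ones, and then show that the restriction $r\ge r_n$ cannot be removed.

### 6.1 Comparison with Earlier Rates

The leading term obtained by Kloft and Blanchard (2011) is that of (14) multiplied by $\kappa^{2/(1+\alpha)}$, and it relies on (U). Suzuki (2011) obtained the leading term of (14) for well-specified least squares regression and proved it minimax optimal. His upper bound assumes incoherence and a sup-norm interpolation inequality, and it has an additive term $M\log(M)/n$. Theorem 8 needs neither assumption. Moreover $\kappa^2M^{2/p^*}\le CM$, so for bounded $D$ the term $r_n$ in (14) is absorbed by the leading term.

For $p=D=1$, the first term of (15) is the convex aggregation rate of Tsybakov (2003), with the exact logarithm. Here it holds for correlated kernels of infinite rank. This regime is reached through cut-offs $h_m<1$.

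### 6.2 What Remains of Assumption (U)

At very small radii, correlated kernels can cancel each other outside the sample and leave a function concentrated on the sample points. The next result shows that this begins just below $r_n$.

**Proposition 9.** *Let $1\le p<2$, $B=D=1$, and let $k\ge1$ be an integer. For all sufficiently large even $M$ and all $n\ge M$, there are a distribution $P$ and a radius $r\ge r_n(\log M)^{-6/(2-p)}$ with the following property. The complexity $R_r(H_p)$ is at least $c\sqrt k$ times the right side of (6), and at least $c\sqrt k$ times the right side of (1) with $t^*=\kappa$.*

**Proof.** Put $d=M/2$, $N=kd$, $\theta=2/p-1$ and $\nu=d\,(6k^2\kappa^2\log N)^{-1/\theta}$. For large $M$ we have $k\kappa^2\le\nu\le n$. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_N\in\{\pm1\}^d$ with $\langle v_a,v_{a'}\rangle^2\le6d\log N$ whenever $a\ne a'$.

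The input $X$ takes each value $a\in\{1,\dots,N\}$ with probability $\nu/(nN)$. With the remaining probability it takes a value at which all features vanish. The first $d$ kernels have the scalar features $x^{(m)}(a)=v_a(m)$. The other $d$ kernels have $k$-dimensional features, obtained by dividing the $N$ functions
$$\psi_{a'}(a)=\nu^{1/p-1/2}d^{-1/p}\langle v_{a'},v_a\rangle\mathbf 1\{a\ne a'\}$$
into $d$ groups of size $k$. These blocks have squared norm at most $6k(\nu/d)^\theta\log N=1/(k\kappa^2)$, and hence trace at most $\nu/(nk\kappa^2)$.

Let $r=b^2\nu/(nN)$. For large $M$,
$$r/r_n=(k\kappa^2)^{-1}(6k^2\kappa^2\log N)^{-1/\theta}\ge(\log M)^{-3-3/\theta}=(\log M)^{-6/(2-p)}.$$
In (6), take $h_m=1$ for the first $d$ kernels and $h_m=0$ for the others. In (1), use the first argument of the minimum for the single nonzero eigenvalue of each of the first $d$ kernels, and the second argument elsewhere. Since $rM=2b^2\nu/(nk)$ and $\kappa\le\sqrt{\nu/k}$, both right sides are at most $Cb\sqrt{\nu/k}/n$.

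It remains to show that $R_r(H_p)\ge cb\sqrt\nu/n$. Let $s_a=\sum_i\sigma_i\mathbf 1\{X_i=a\}$ and $S=\sum_{a=1}^Ns_a^2$. Define $w=(w',w'')$ as follows. The weights of the first $d$ kernels are $w'=d^{-1/p}\nu^{-1/2}\sum_as_av_a$, and the coefficient of $\psi_a$ is $w''_a=-\nu^{-1/p}s_a$. The off-diagonal terms cancel, and $f_w(a)=d^{1/p^*}\nu^{-1/2}s_a$. Hence
$$Pf_w^2\le\frac{rS}\nu,\qquad\frac1n\sum_i\sigma_if_w(X_i)=\frac{d^{1/p^*}S}{n\sqrt\nu}.$$
Each coordinate of $w'$ has second moment $d^{-2/p}$, so $\mathbb E\|w'\|_p\le1$. The $s_a$ are integers, so $\|w''\|_{2,p}\le\|w''\|_p\le(S/\nu)^{1/p}$.

We have $\mathbb ES=\nu$ and $\mathbb ES^2\le3(\nu^2+\nu)\le4\nu^2$. The Paley–Zygmund inequality gives $\mathbb P(S\ge\nu/2)\ge1/16$. By Markov's inequality, the event $\{\nu/2\le S\le64\nu,\ \|w'\|_p\le64\}$ then has probability at least $1/32$. On this event $w/128$ is feasible, and outside it the supremum is nonnegative. Therefore
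$$R_r(H_p)\ge2^{-13}d^{1/p^*}\sqrt\nu/n\ge2^{-14}b\sqrt\nu/n.\qquad∎$$

## 7 Conclusion

Both alternatives in the question of Kloft and Blanchard occur, at different scales. In the large-sample limit, uncorrelated kernels are the worst case with leading constant one. For finite samples they remain the worst case up to an absolute constant when $\min(r,\rho^2)\ge C_0r_n$, and the worst-case complexity is then of order $\omega(r)/\sqrt n$. Slightly below $r_n$, their bound fails without (U). For the excess risk, this failure costs only an additive term of order $r_n$.

We do not know whether the term $3\sqrt r$ in Theorem 3(b) can be deleted, or which power of $\log M$ marks the exact threshold for (6).

## Appendix A. Proofs of the Lemmata

**Proof of Lemma 1.** We construct a supersolution of the heat equation from the heat evolutions of the $Q\Phi_m$.

*Regularization.* Let $\Phi_m^\varepsilon(z)=\min_{z'}\{\Phi_m(z')+\|z-z'\|^2/(2\varepsilon)\}$. These functions are even, convex and differentiable, and they increase to $\Phi_m$ as $\varepsilon\downarrow0$. Also $Q(\sum_m\Phi_m^\varepsilon)(y)$ increases to $Q(\sum_m\Phi_m)(y)$, because all minimizers lie in the compact ball $\|z-y\|\le\|y\|$. By monotone convergence we may replace $\Phi_m$ by $\Phi_m^\varepsilon$. Then $Q\Phi_m$ is a Moreau envelope with parameter $1+\varepsilon$. It is therefore convex, with a $(1+\varepsilon)^{-1}$-Lipschitz gradient.

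*The flow.* For $t\in[0,1]$ define
$$\Theta_m(t,y)=\mathbb E\,Q\Phi_m(y+\sqrt t\,g),\qquad U_m(t,z)=\max_y\Big\{\Theta_m(t,y)-\tfrac12\|y-z\|^2\Big\},$$
$$W(t,y)=\min_z\Big\{\tfrac12\|y-z\|^2+\sum_mU_m(t,z)\Big\}.$$
All these functions are even in the space variable. For $t>0$ the function $\Theta_m$ is smooth, with $\partial_t\Theta_m=\frac12\Delta\Theta_m$ and $0\preceq\nabla^2\Theta_m\preceq(1+\varepsilon)^{-1}I$.

The maximizer $y_m(t,z)$ is thus the unique solution of $y-\nabla\Theta_m(t,y)=z$. It is smooth by the implicit function theorem. Differentiation gives $\nabla U_m=y_m-z$ and
$$S_m:=\nabla^2U_m=\big(I-\nabla^2\Theta_m(t,y_m)\big)^{-1}-I\succeq0,\qquad\partial_tU_m=\partial_t\Theta_m(t,y_m)=\tfrac12\operatorname{tr}\big[S_m(I+S_m)^{-1}\big].$$
(Flow equations of this shape are known in renormalization theory; see Wetterich, 1993.)

Likewise, the minimizer in $W$ is the unique solution of $z+\sum_m\nabla U_m(t,z)=y$, and it is smooth. With $S=\sum_mS_m$ evaluated at this point, we have $\nabla^2W=S(I+S)^{-1}$ and $\partial_tW=\sum_m\partial_tU_m$. Since $(I+S)^{-1}\preceq(I+S_m)^{-1}$,
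$$\tfrac12\Delta W=\tfrac12\sum_m\operatorname{tr}\big[S_m(I+S)^{-1}\big]\le\tfrac12\sum_m\operatorname{tr}\big[S_m(I+S_m)^{-1}\big]=\partial_tW .$$

*Interpolation.* Let $\Psi(t)=\mathbb EW(t,\sqrt{1-t}\,g)$. The functions $\partial_tW$ and $\nabla^2W$ are bounded, and $\nabla W(t,0)=0$. So for $0<t<1$ we may differentiate under the expectation and integrate by parts:
$$\Psi'(t)=\mathbb E\big(\partial_tW-\tfrac12\Delta W\big)(t,\sqrt{1-t}\,g)\ge0 .$$
The uniform bound $|\Theta_m(t,y)-\Theta_m(t',y)|\le N|t-t'|/2$ passes to $U_m$ and, with a factor $M$, to $W$. Hence $\Psi$ is continuous on $[0,1]$, and $\Psi(0)\le\Psi(1)$.

The choice $y=z+\nabla\Phi_m(z)$ shows that $U_m(0,z)\ge\Phi_m(z)$. Therefore $\Psi(0)\ge\mathbb EQ(\sum_m\Phi_m)(g)$. At the other end, $y\mapsto\Theta_m(1,y)-\frac12\|y\|^2$ is even and concave, so it is maximal at $0$. Thus
$$\Psi(1)=W(1,0)\le\sum_mU_m(1,0)=\sum_m\Theta_m(1,0)=\sum_m\mathbb EQ\Phi_m(g).\qquad∎$$

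**Proof of Lemma 2.** Let $\varphi(a)=\sqrt r\,d_a+Da$. For fixed $g$ this function is convex and continuous on $[0,\infty)$ and tends to infinity. For fixed $a$ it is $\sqrt r$-Lipschitz in $g$.

The supremum that defines $G_r(J^\circ)$ is the support function, at $g$, of the intersection of the Euclidean ball of radius $\sqrt r$ with $\{A^\circ w:\|w\|_{2,p}\le D\}$. It equals the infimal convolution of the two support functions, so
$$G_r(J^\circ)=\mathbb E\min_z\big\{\sqrt r\|g-z\|+D\|A^\circ z\|_{2,p^*}\big\}=\mathbb E\min_{a\ge0}\varphi(a).$$

Put $\varphi_-(a)=\min_{0\le a'\le a}\varphi(a')$ and $\varphi_+(a)=\min_{a'\ge a}\varphi(a')$. By convexity, the smaller of these numbers is $\min\varphi$ and the larger is $\varphi(a)$. With $\chi=\varphi_+-\varphi_-$, this means that $\varphi(a)=\min\varphi+|\chi(a)|$.

The function $a\mapsto\mathbb E\chi(a)$ is continuous by dominated convergence. It is nonpositive at $0$ and is at least $Da-\sqrt r\,\mathbb E\|g\|$, so it vanishes at some $a$. For this $a$, the variable $\chi(a)$ is centered and $2\sqrt r$-Lipschitz in $g$. The Gaussian Poincaré inequality gives $\mathbb E|\chi(a)|\le2\sqrt r$, and also $(\mathbb Ed_a^2)^{1/2}\le\mathbb Ed_a+1$. Hence
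$$\sqrt{r\,\mathbb Ed_a^2}+Da\le\mathbb E\varphi(a)+\sqrt r\le G_r(J^\circ)+3\sqrt r.\qquad∎$$

**Proof of Lemma 5.** Since $e^y\le1+2y$ on $[0,1]$, successive conditioning gives $\mathbb Ee^{S/\delta^2}\le e^{2\tau/\delta^2}$. Hence $\mathbb P(S>2\tau+\delta^2s)\le e^{-s}$.

Let $a=\sqrt{2\tau}+3\sqrt{\gamma s}+3\delta s$ and
$$\Lambda=\sum_i\langle Z_{i-1},\Delta_i\rangle\mathbf 1\Big\{\max_{k<i}\|Z_k\|\le a\Big\}.$$
The summands are martingale differences bounded by $a\delta$, and their conditional variances sum to at most $a^2\gamma$. Bernstein's inequality for martingales (Freedman, 1975) gives $\mathbb P(\Lambda>a\sqrt{2\gamma s}+a\delta s)\le e^{-s}$.

Suppose that neither of these two events occurs, and that $i$ is the first index with $\|Z_i\|>a$. Then
$$a^2<\|Z_i\|^2\le S+2\Lambda\le a\big(\sqrt{2\tau}+\delta\sqrt s\big)+2a\big(\sqrt{2\gamma s}+\delta s\big)\le a^2,$$
which is impossible. This proves the tail bound. The moment bounds follow by integrating the tail bounds for $S$ and for $\max_i\|Z_i\|$. ∎

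## References

- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.
- N. Bansal, D. Dadush and S. Garg. An algorithm for Komlós conjecture matching Banaszczyk's bound. *FOCS*, 2016.
- P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 33, 2005.
- P. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. arXiv:1705.10696, 2017.
- O. Bousquet, V. Koltchinskii and D. Panchenko. Some local measures of complexity of convex hulls and generalization bounds. *COLT*, 2002.
- S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 42, 2014.
- *Convex-order minorants and Gaussian correlation inequalities.* arXiv:2612.29273, 2026.
- C. Cortes, M. Mohri and A. Rostamizadeh. Generalization bounds for learning kernels. *ICML*, 2010.
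- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.
- Y. Gordon, A. Litvak, S. Mendelson and A. Pajor. Gaussian averages of interpolated bodies and applications to approximate reconstruction. *J. Approx. Theory*, 149, 2007.
- M. Kloft and G. Blanchard. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. arXiv:1103.0790, 2011.
- M. Kloft and G. Blanchard. On the convergence rate of $\ell_p$-norm multiple kernel learning. *JMLR*, 13, 2012.
- M. Kloft, U. Brefeld, S. Sonnenburg and A. Zien. $\ell_p$-norm multiple kernel learning. *JMLR*, 12, 2011.
- G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 5, 2004.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
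- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. arXiv:1203.5747, 2012.
- S. Mendelson. On the performance of kernel classes. *JMLR*, 4, 2003.
- S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109, 1990.
- R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.
- T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.*, 48, 2014.
- T. Suzuki. Fast learning rate of non-sparse multiple kernel learning and optimal regularization strategies. arXiv:1111.3781, 2011.
- A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- C. Wetterich. Exact evolution equation for the effective potential. *Phys. Lett. B*, 301, 1993.
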